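# A LARGE SCALE DEBIASING OF LOGISTIC REGRESSION: EXPONENTIALLY SMALL BIAS FOR FIXED DESIGNS OF SMALL GROUP LEVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logistic regression is biased when the dimension $p$ is comparable to the sample size $n$, and the corrections available in this regime rest on a probabilistic model for the features. This paper treats deterministic features. We assume a correctly specified logistic model whose Fisher information is comparable to the Gram matrix. We also assume that, for some $d\ge\max(p,\ln n)$, no $d$ observations carry more than a sufficiently small constant fraction $\varepsilon$ of the Gram matrix in any direction. This allows $p$ to be a small constant multiple of $n$. We construct an estimator whose bias is $O(e^{-d})$ standard errors for every linear contrast, and whose mean squared error is within a factor $1+O(\sqrt\varepsilon)$ of the Cramér–Rao value. For i.i.d. features, bounded signal strength and $p$ a small multiple of $n$, we obtain a sharp moment threshold: $2+\eta$ moments allow root-$n$ estimation of every contrast for any $\eta>0$, and two moments do not. The estimator is explicit, but we give no polynomial time algorithm for it.

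*Index Terms*— High dimensional statistics, logistic regression, bias correction, fixed design, leverage.

## 1. INTRODUCTION

Least squares is unbiased in the linear model for every design of full rank, however large $p/n$ is. Logistic regression behaves differently. Sur and Candès [1] showed that, for independent Gaussian features and $p$ proportional to $n$, maximum likelihood inflates the true parameter by a constant factor. Mai, Liao and Couillet [2] studied a Gaussian mixture with correlated features, where they found a bias in scale without regularization and a bias in direction with it.

These analyses describe the bias through the law of the features, and the resulting corrections depend on that law. Rescaling is justified for Gaussian features with arbitrary covariance [3]. Moment methods give root-$n$ estimators for Gaussian features and for certain linear images of independent coordinates [4]. Recent work describes empirical risk minimizers for more general random features [5]. Corrections that use no such model are known to work only in smaller dimension. Firth's adjustment [6] removes the leading bias at fixed $p$, and the jackknife gives root-$n$ inference when $n\gtrsim p^{3/2}$, up to logarithms [7].

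This article shows that, at small constant $p/n$, the bias can be removed without any randomness in the features. It suffices that no direction is carried by a group of about $p$ observations. Under this condition we make the bias exponentially small at almost no cost in variance. To our knowledge, root-$n$ estimation of all contrasts with $p$ proportional to $n$ was not previously available for deterministic or heavy-tailed designs.

The leave-one-out analysis of [2] uses the fact that the margin of a left-out sample is Gaussian. That can fail for a fixed design, so we proceed differently. We smooth the logistic score, fit it with random complex weights, and expand the fit over trees. The weights cancel the terms in which an observation appears twice. The central step is a dimension-free bound on the remaining terms, valid up to order $d$.

Several ingredients have precedents. The smoothed score is an average of the conditional score of Stefanski and Carroll [8]. Complex randomization is used for unbiased estimation in [9], and sums over distinct indices underlie higher order influence functions [10]. Tree expansions are standard for message passing [11], and we borrow random coloring from [12]. Our design condition is related to subset strong smoothness in robust regression [13].

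Section 2 presents the model and the estimator. Section 3 states and discusses the results, which are proved in Section 4.

## 2. PRELIMINARIES

Let $x_1,\dots,x_n$ be deterministic vectors spanning $\mathbb R^p$. The labels $y_i\in\{-1,1\}$ are independent, with
$$P(y_i)=\sigma(y_i\beta_*^{\mathsf T}x_i),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad \psi(t)=\sigma(-t).$$
We write $P_b$ for their law when the parameter is $b$. Conditionally on the features, this contains the Gaussian mixture of [2]. The Gram matrix, the Fisher information and the score are
$$\Gamma=\sum_i x_ix_i^{\mathsf T},\qquad F(b)=\sum_i\sigma'(b^{\mathsf T}x_i)x_ix_i^{\mathsf T},\qquad u=\sum_i y_i\psi(y_i\beta_*^{\mathsf T}x_i)x_i .$$
Define the *group leverage* of order $d$ by
$$\varepsilon_d=\max_{|S|\le d}\Big\|\Gamma^{-1/2}\sum_{i\in S}x_ix_i^{\mathsf T}\,\Gamma^{-1/2}\Big\|.$$
Thus $\varepsilon_1$ is the usual maximal leverage. We have $\varepsilon_{kd}\le k\varepsilon_d$, and averaging over $S$ gives $\varepsilon_d\ge d/n$ for $d\le n$.

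**Assumption 1** (Design and signal). *For a constant $\gamma\in(0,1/4]$, $F(\beta_*)\succeq\gamma\Gamma$. For an integer $d$ with $\max(p,\ln n)\le d\le n$, the number $\varepsilon\equiv\varepsilon_d$ is at most $\varepsilon_0$, a sufficiently small positive constant depending only on $\gamma$.*

We define the estimator in coordinates where $\Gamma=I_p$ and then map it back. It is built from a smoothed score.

**Lemma 1.** *For $0<\kappa\le1$ and $Z\sim\mathcal N(0,1)$, let $\psi_\kappa(t)=\mathbb E\,\psi(t+\kappa/2+\sqrt\kappa Z)$. Then*
$$\sigma(t)\psi_\kappa(t)=\sigma(-t)\psi_\kappa(-t).$$
*Moreover $|\psi_\kappa-\psi|+|\psi_\kappa'-\psi'|\le C\kappa$ for an absolute constant $C$, and $|\psi_\kappa^{(k)}|\le\kappa^{-(k-2)/2}\sqrt{k!}$ for $k\ge2$.*

Take $\kappa=\sqrt\varepsilon$ and $s_i(t)=y_i\psi_\kappa(y_it)$. By Lemma 1, $s_i(x_i^{\mathsf T}b)$ is centered under $P_b$. The mean of $-s_i'(x_i^{\mathsf T}b)$ under $P_b$ is $w_i=w(x_i^{\mathsf T}b)$, where
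$$w(t)=-\sigma(t)\psi_\kappa'(t)-\sigma(-t)\psi_\kappa'(-t).$$
Note that $0\le w\le1/4$, $|w'|\le C$ and $|w-\sigma'|\le C\sqrt\varepsilon$.

Let $\omega_1,\dots,\omega_n$ be independent copies of $2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/2\pi$ on $[0,2\pi]$. Then
$$\mathbb E\,\omega_i=1,\qquad \mathbb E\,\omega_i^k=0\quad(k\ge2).\tag{1}$$
For an expansion point $b\in\mathbb R^p$, put
$$H=\sum_i\omega_iw_ix_ix_i^{\mathsf T},\qquad \bar H=\mathbb E_\omega H,\qquad \chi=\min\Big\{1,\big(2-\varepsilon^{-1/4}\|H-\bar H\|\big)_+\Big\}.$$

Let $\mathcal A$ be the commutative complex algebra generated by $e_1,\dots,e_n$ with $e_i^2=0$. For $z\in\mathcal A$, let $[z]_N$ be the sum of the coefficients of its monomials of degree $N$, and let $\ell(z)=\sum_{N\le d}[z]_N$. When $H$ is invertible, define $\delta\in\mathcal A^p$, with zero constant term, by
$$\sum_i\omega_i\Big[e_i\,s_i\big(x_i^{\mathsf T}(b+\delta)\big)-(1-e_i)\,w_i\,x_i^{\mathsf T}\delta\Big]x_i=0,\tag{2}$$
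where $s_i$ is expanded in its Taylor series at $x_i^{\mathsf T}b$. Equivalently,
$$H\delta=\sum_ie_ix_i\sum_{k\ge0}f_{i,k}\,(x_i^{\mathsf T}\delta)^k,\tag{3}$$
with $f_{i,k}=\omega_i\big(s_i^{(k)}(x_i^{\mathsf T}b)/k!+w_i1_{\{k=1\}}\big)$. The series is finite by nilpotency, and (3) determines $\delta$ degree by degree. Whenever $\bar H\succeq3\varepsilon^{1/4}I_p$, set
$$T(b)=b+\mathbb E_\omega[\chi\,\ell(\delta)],$$
with the integrand taken as zero where $\chi=0$. This vector is real, because the law of $\omega$ is invariant under conjugation.

Finally, let $\hat b$ be the maximum likelihood estimate rounded to $\mathbb Z^p$. **The estimator is $\hat\beta=T(\hat b)$.** We set $\hat\beta=0$ if this is undefined or has norm larger than $e^{2d}$. It depends only on the data and on $d$.

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

**Theorem 1** (Bias and efficiency). *Let Assumption 1 hold. There is a constant $C$, depending only on $\gamma$, such that for every $a\in\mathbb R^p$, with $v_a^2=a^{\mathsf T}F(\beta_*)^{-1}a$,*
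$$\big|\mathbb E\,a^{\mathsf T}(\hat\beta-\beta_*)\big|\le Ce^{-d}\,v_a,\qquad 
\mathbb E\Big[a^{\mathsf T}\big(\hat\beta-\beta_*-F(\beta_*)^{-1}u\big)\Big]^2\le C\varepsilon\,v_a^2 .$$
*In particular, $\mathbb E[a^{\mathsf T}(\hat\beta-\beta_*)]^2\le(1+C\sqrt\varepsilon)\,v_a^2$.*

The classical standard errors can therefore be used, with a controlled error in coverage.

**Corollary 1** (Wald statistics). *Let Assumption 1 hold and let $\Phi$ be the standard normal distribution function. For every $a\ne0$,*
$$\sup_t\Bigg|P\Bigg(\frac{a^{\mathsf T}(\hat\beta-\beta_*)}{\sqrt{a^{\mathsf T}F(\hat\beta)^{-1}a}}\le t\Bigg)-\Phi(t)\Bigg|\le C\varepsilon^{1/3}.$$

For random features, we can identify how many moments root-$n$ estimation requires.

**Theorem 2** (Moment threshold). *Let the $x_i$ be i.i.d., with $\Sigma=\mathbb E\,x_ix_i^{\mathsf T}$ invertible, and put $z_i=\Sigma^{-1/2}x_i$.*

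*(i) Suppose $\mathbb E|v^{\mathsf T}z_i|^{2+\eta}\le K$ for all unit $v$, where $\eta>0$. There are $c_0,\alpha,C>0$ and an estimator $\hat\beta$, depending only on $(\eta,K)$, with the following property. If $\ln n\le p\le c_0n$, then with probability at least $1-2/p$ over the design $X$, for all $\beta_*$ with $\beta_*^{\mathsf T}\Sigma\beta_*\le K$ and all $a$ with $a^{\mathsf T}\Sigma^{-1}a\le1$,*
$$\big|\mathbb E[a^{\mathsf T}(\hat\beta-\beta_*)\mid X]\big|\le\frac{Ce^{-p}}{\sqrt n},\qquad \mathbb E\big[(a^{\mathsf T}(\hat\beta-\beta_*))^2\mid X\big]\le\frac Cn .$$
*The estimator is that of Section 2, applied to a subsample that satisfies Assumption 1 with $d=p$ and $\varepsilon\le C(p/n)^\alpha$.*

*(ii) Let $p/n\to c>0$. There are feature distributions with $\|z_i\|^2\le3p$ and $(\Sigma^{-1})_{11}\le2$ for large $n$, and numbers $r_n=n^{-1/4-o(1)}$, such that every estimator $\hat t$ of the first coefficient satisfies*
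$$\sup_{\beta_*^{\mathsf T}\Sigma\beta_*\le1}P\big(|\hat t-\beta_{*1}|\ge r_n\big)\ge\tfrac12-o(1).$$

### 3.2. Interpretation

A constant rescaling of $\beta_*$, as found in [1, 2], is a bias of order $\sqrt n$ standard errors along $\beta_*$. Theorem 2(i) reduces it to $O(e^{-p})$ standard errors for small $p/n$. It covers the mixture $\mathcal N(\pm\mu,\mathbf C)$ of [2] when $\mu^{\mathsf T}\mathbf C^{-1}\mu$ is bounded. When also $p=o(n)$, Corollary 1 gives asymptotically exact intervals for every contrast.

Theorem 1 needs no independence between the $x_i$. Repeating every row the same number of times does not increase $\varepsilon_d$. Multiplying the rows by adversarial factors in $[1/2,2]$ increases it at most sixteenfold. The parameter may also be chosen after the design. Some restriction is necessary, however. In the example behind Theorem 2(ii), which is of Neyman–Scott type [14], each nuisance direction is carried by a handful of observations.

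The exponential order of the bias cannot be improved in general. In the intercept-only model $\varepsilon_d=d/n$, so Theorem 1 gives bias $e^{-cn}$. There, the mean of any estimator is a polynomial of degree $n$ in $\sigma(\beta_*)$. Since the logit is not entire, Bernstein's approximation theorem excludes a uniform bias that decays faster than every exponential.

The construction has a simple motivation, which the proofs do not use. A weighted fit depends on $y_i$ only through $\omega_iy_i$. If it were holomorphic in the weights, (1) would make its average affine in each label. Its expectation would then be its value at the noiseless labels $\mathbb Ey_i$, where every weighted fit returns $\beta_*$. Global holomorphy is not available, and $T(b)$ is a truncated substitute for this average.

The results have limits. The constant $\varepsilon_0$ is small and not optimized, so large ratios $p/n$ are not covered. At fixed $p/n$, the bound in Corollary 1 does not tend to zero. Computing $\varepsilon_d$ and $\hat\beta$ from their definitions takes exponential time. Finally, we make no claim about misclassification error, for which a biased solution can be preferable [2].

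## 4. TECHNICAL APPROACH

We show that $T(\beta_*)$ is exactly unbiased and nearly efficient, and that $T(b)$ hardly depends on $b$.

In Sections 4.1–4.4, $\Gamma=I_p$, the positive constants $C,c$ depend only on $\gamma$, and $\varepsilon_0$ is decreased finitely many times. Since $e^{-d}\le1/n\le\varepsilon$, both $n$ and $d$ may be assumed large. As $v_a$ is comparable to $\|a\|$, we take $\|a\|=1$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

We have $\|x_i\|^2\le\varepsilon$. For a unit vector $v$, let $S$ index the $d$ largest values of $(x_i^{\mathsf T}v)^2$. Every other value is at most $\varepsilon/d$, so
$$\sum_{i\in S}(x_i^{\mathsf T}v)^2\le\varepsilon,\qquad\sum_{i\notin S}(x_i^{\mathsf T}v)^4\le\varepsilon/d.\tag{4}$$

### 4.1. Smoothing and localization

*Proof of Lemma 1.* We have $\psi(t)=e^{-t/2}/(2\cosh(t/2))$. The density of $\mathcal N(\kappa/2,\kappa)$ with respect to $\mathcal N(0,\kappa)$ is $e^{x/2-\kappa/8}$. Hence
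$$e^{t/2}\psi_\kappa(t)=e^{-\kappa/8}\,\mathbb E\big[1/(2\cosh((t+\sqrt\kappa Z)/2))\big].$$
This is even in $t$, which gives the identity. The first bound follows from Taylor's formula. For the second, Gaussian integration by parts gives
$$\psi_\kappa^{(k)}(t)=\kappa^{-(k-2)/2}\,\mathbb E\big[\psi''(t+\kappa/2+\sqrt\kappa Z)\,\mathrm{He}_{k-2}(Z)\big],$$
where $|\psi''|\le1$ and the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. ∎

Let $\mathcal B$ be the ball with center $\beta_*$ and radius $R=13\sqrt d/\gamma$.

**Lemma 2** (Localization).

*(a) For $b\in\mathcal B$, $F(b)\succeq(\gamma/3)I_p$ and $\bar H\succeq(\gamma/4)I_p$.*

*(b) With probability at least $1-e^{-6d}$, $\hat b$ exists and lies in $\mathcal B$.*

*(c) For every $b$, $\mathbb E_\omega\|H-\bar H\|\le C\sqrt\varepsilon$, and the event $\Omega_b=\{\|H-\bar H\|>\varepsilon^{1/4}/2\}$ has probability at most $e^{-cd/\sqrt\varepsilon}$.*

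*Proof.* (a) At most $R^2$ indices have $|x_i^{\mathsf T}(b-\beta_*)|>1$, and their Gram matrix has norm at most $(R^2/d+1)\varepsilon\le C\varepsilon$. For the other indices, use $\sigma'(t+x)\ge e^{-|x|}\sigma'(t)$. This gives $F(b)\succeq e^{-1}(\gamma-C\varepsilon)I_p$. Also $\|\bar H-F(b)\|\le C\sqrt\varepsilon$.

(b) Hoeffding's inequality and a $1/2$-net give $P(\|u\|>4\sqrt d)\le5^pe^{-8d}\le e^{-6d}$. When $\|u\|\le4\sqrt d$, part (a) and concavity place the likelihood maximizer within $12\sqrt d/\gamma$ of $\beta_*$. Rounding moves it by at most $\sqrt p/2$.

(c) The real and imaginary parts of $H-\bar H$ have the form $\sum_i\xi_ix_ix_i^{\mathsf T}$, with independent centered $|\xi_i|\le1$. By (4), Hoeffding's inequality and a $1/4$-net,
$$P\big(\|H-\bar H\|>4(\varepsilon+t)\big)\le4\cdot9^p\,e^{-t^2d/(2\varepsilon)}.$$
Both claims follow, because $d\ge p$. ∎

### 4.2. Sums over self-avoiding trees

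**Lemma 3** (Tree bound). *Consider (3) for any finite family of real vectors $x_i$ whose Gram matrix has norm at most $2$, and such that any $d+1$ of them have a Gram matrix of norm at most $2\varepsilon$. Let $H$ be a deterministic complex matrix with $\|H^{-1}\|\le8/\gamma$. Let the sequences $(f_{i,k})_{k\ge0}$ be independent across $i$, with $f_{i,0}$ and $f_{i,1}$ centered and*
$$|f_{i,k}|\le2\varepsilon^{-(k-2)_+/4}/\sqrt{k!}.$$
*Then $\|[a^{\mathsf T}\delta]_1\|_2\le C$, and $\|[a^{\mathsf T}\delta]_N\|_2\le C^N\varepsilon^{\max(N,4)/8}$ for $2\le N\le d+1$.*

*Proof.* Put $G_{il}=x_i^{\mathsf T}H^{-1}x_l$ and $r_i=a^{\mathsf T}H^{-1}x_i$. Then $\|r\|,\|G\|\le C$, and any $d+1$ rows of $G$ form a matrix of norm at most $C\sqrt\varepsilon$.

Iterating (3) gives $[a^{\mathsf T}\delta]_N=\sum_\tau W_\tau$. The sum runs over the at most $4^N$ plane rooted trees with $N$ vertices, and
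$$W_\tau=\sum_{i(\cdot)\ \text{injective}}r_{i(\mathrm{root})}\prod_{v\to v'}G_{i(v)i(v')}\prod_vf_{i(v),k_v}.\tag{5}$$
Here $i(\cdot)$ maps vertices to observation indices, which we call *sites*. The notation $v\to v'$ means that $v'$ is a child of $v$, and $k_v$ is the number of children of $v$.

Call $v$ *noisy* if $k_v\le1$, and let $M$ be the number of noisy vertices. The number of leaves is $1+\sum_v(k_v-1)_+$. For $N\ge2$ this implies $M\ge\max(2,N/2)$ and $\sum_v(k_v-2)_+\le M-2$. It therefore suffices to prove
$$\|W_\tau\|_2\le C^N\varepsilon^{(M-1)/2}\prod_v\varepsilon^{-(k_v-2)_+/4}.\tag{6}$$

*Step 1: relaxing injectivity.* Independently, give each site a color $c_i$ with $P(c_i=k)=2^{-k-1}$, $k\ge0$, and a copy $\zeta_i$ of $\omega_1$. Put
$$\tilde f_{i,k}=2^{k+1}1_{\{c_i=k\}}\zeta_if_{i,k}.$$
By (1), the average of $\prod_v\tilde f_{i(v),k_v}$ over $(c,\zeta)$ equals $\prod_vf_{i(v),k_v}$ for an injective labeling, and zero otherwise. So $W_\tau$ is the average of the sum (5), formed with $\tilde f$, over any fixed family $\mathcal L$ of labelings that contains the injective ones.

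Condition on $(c,\zeta)$ and on the coefficients of all sites with $c_i\ge2$. We can write
$$\tilde f_{i,k}=2^{k+3}\varepsilon^{-(k-2)_+/4}1_{\{c_i=k\}}\,g_i/\sqrt{k!},\qquad|g_i|\le1.$$
The $g_i$ with $c_i\ge2$ are now fixed, and the others are independent and centered. Since $\prod_v2^{k_v+3}\le16^N$, it remains to show that the conditional $L^2$ norm of
$$W'=\sum_{i(\cdot)\in\mathcal L,\ c_{i(v)}=k_v}r_{i(\mathrm{root})}\prod_{v\to v'}G_{i(v)i(v')}\prod_v\frac{g_{i(v)}}{\sqrt{k_v!}}$$
is at most $C^N\varepsilon^{(M-1)/2}$.

*Step 2: choosing $\mathcal L$.* The *shape* of a vertex is the isomorphism class of the unordered subtree rooted at it. Number the shapes occurring in $\tau$ as $1,\dots,m$, by nonincreasing size, and let $j(v)$ be the number of the shape of $v$. Children have larger numbers than their parents, and only the root has shape $1$.

For each vertex that is not noisy, designate one child with the largest shape number as its *anchor*. All other non-root vertices are *free*. There are $(N-1)-(N-M)=M-1$ free vertices.

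Say that $v$ is *open at stage $j$* if $j(v)\le j$ and either $v$ is noisy or its anchor has shape number greater than $j$. Let $\mathcal L$ consist of the labelings in which, at every stage, the open vertices occupy distinct sites.

*Step 3: encoding by polynomials.* Introduce commuting variables $A_{j,i}$, $B_{j,i}$ and $\Xi_i$, said to sit at site $i$. Use the Fischer norm, in which monomials are orthogonal and $\|z^\nu\|^2=\prod_l\nu_l!$. For a homogeneous polynomial of degree $k$, the squared norm is $k!$ times the squared Euclidean norm of its symmetric coefficient tensor. Consequently:

(∗) If a polynomial is homogeneous of degree $k$ in a group of variables, a linear substitution with matrix $L$ in that group multiplies its norm by at most $\|L\|^k$.

Let $V_j=\{v:j(v)\le j\}$. Define $Q_j$ as a sum over the labelings of $V_j$ that respect the colors and the constraints of stages $1,\dots,j$. Each term is the product of:

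- $r_{i(\mathrm{root})}$ and the factors $G_{i(v)i(v')}$ of the edges inside $V_j$;
- $\Xi_{i(v)}$ for each noisy $v\in V_j$, and $g_{i(v)}/\sqrt{k_v!}$ for each other $v\in V_j$;
- for each edge $v\to v'$ leaving $V_j$, the variable $A_{j(v'),i(v)}$ if $v'$ is an anchor, or $B_{j(v'),i(v)}$ if it is free.

In each term, the sites holding variables are exactly those of the vertices open at stage $j$. Each such site holds an $A$ or a $\Xi$ variable.

We have $\|Q_1\|\le\|r\|$. The polynomial $Q_m$ is multilinear in $\Xi$, and $W'=Q_m(g)$. Independence and centering therefore give $\|W'\|_2\le\|Q_m\|$.

*Step 4: passing from $Q_{j-1}$ to $Q_j$.* Suppose that $n_j$ anchors and $n_j'$ free vertices have shape $j$, each with $k$ children. Perform the following five operations.

1. Substitute $B_{j,i}\mapsto\sum_lG_{il}B_{j,l}$. Fix a monomial in all the other variables. Its coefficient involves $B_{j,i}$ only at sites where that monomial holds an $A$ or a $\Xi$. There are at most $N\le d+1$ such sites. By (∗) and orthogonality, the norm is multiplied by at most $(C\sqrt\varepsilon)^{n_j'}$.
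2. Substitute $A_{j,i}\mapsto\sum_lG_{il}A_{j,l}$. This costs a factor $C^{n_j}$.
3. Set $B_{j,i}=A_{j,i}$. This costs a factor $2^{(n_j+n_j')/2}$.
4. Delete each monomial in which some $A_{j,i}$ is repeated, shares its site with another variable, or has $c_i\ne k$. This orthogonal projection imposes exactly the new color constraints and the constraint of stage $j$.
5. Replace each $A_{j,i}$ by the block of a vertex of shape $j$ at site $i$. The block is the product of the $k$ child variables and of either $\Xi_i$ or $g_i/\sqrt{k!}$.

The result is $Q_j$. To bound operation 5, note that each block has norm at most one and sits at an otherwise empty site. Moreover, distinct monomials have distinct images. Indeed, suppose that an older open vertex, at a site of color $k$, displayed the same variables as a new block. It would have exactly $k$ children, all still represented, with the same shapes as those of the new block. It would then have shape $j$, which is impossible. The new sites can thus be read off from the image, and operation 5 does not increase the norm.

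Multiplying the costs and using $\sum_jn_j'=M-1$ gives $\|Q_m\|\le C^N\varepsilon^{(M-1)/2}$. This proves (6). ∎

By Lemmas 1 and 2, Lemma 3 applies under $P_b$ for every $b\in\mathcal B$ and every fixed $\omega$ with $\|H-\bar H\|\le2\varepsilon^{1/4}$. With $q=\varepsilon^{1/9}$, its conclusion implies
$$\|[a^{\mathsf T}\delta]_N\|_2\le Cq^{N-1}\quad(1\le N\le d+1),\qquad\sum_{N=2}^{d}\|[a^{\mathsf T}\delta]_N\|_2\le C\sqrt\varepsilon.\tag{7}$$

### 4.3. Changing the expansion point

**Lemma 4** (Near invariance). *For every $L>0$, if $\varepsilon_0$ is small enough in terms of $\gamma$ and $L$, then every deterministic $b\in\mathcal B$ satisfies*
$$\mathbb E_{\beta_*}\|T(b)-T(\beta_*)\|\le e^{-Ld}.$$

*Proof.* Let dots denote right derivatives in $b$ along a unit vector $v$, with the labels held fixed. Write $w_i'=w'(x_i^{\mathsf T}b)$ and
$$J=H-\sum_i\omega_ie_i\big[w_i+s_i'(x_i^{\mathsf T}(b+\delta))\big]x_ix_i^{\mathsf T}.$$
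This matrix is invertible over $\mathcal A$ whenever $H$ is invertible. Differentiating (2) gives
$$v+\dot\delta=\sum_i(x_i^{\mathsf T}v)\,\omega_i(1-e_i)Y_i,\qquad Y_i=J^{-1}x_i\,(w_i-w_i'\,x_i^{\mathsf T}\delta).$$
Let $Y_i^0$ be $Y_i$ with $e_i$ set to zero. Since $e_i^2=0$, we have $(1-e_i)Y_i=(1-e_i)Y_i^0+(Y_i-Y_i^0)$. The first term telescopes under $\ell$, so
$$v+\ell(\dot\delta)=\sum_i(x_i^{\mathsf T}v)\Big(\omega_i[Y_i^0]_d+\omega_i\,\ell(Y_i-Y_i^0)\Big).\tag{8}$$

*Bounds on $Y_i$.* Fix $\omega$ with $\|H-\bar H\|\le2\varepsilon^{1/4}$. We claim that, in $L^2(P_b)$,
$$\|[a^{\mathsf T}Y_i]_N\|_2+\|[a^{\mathsf T}Y_i^0]_N\|_2\le Cq^{(N-1)_+},\qquad0\le N\le d.\tag{9}$$
First add to (3) a site $n+1$ with vector $x_i$, whose only nonzero coefficient is an independent random sign $f_{n+1,0}$. Leave $H$ unchanged. The new solution is $\delta+e_{n+1}f_{n+1,0}J^{-1}x_i$. Lemma 3 applies to both equations, so $\|[a^{\mathsf T}J^{-1}x_i]_N\|_2\le Cq^N$.

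Next replace $H$ in (3) by $H+zx_ix_i^{\mathsf T}$, with complex $|z|\le1$. Lemma 3 holds uniformly in $z$, and the derivative of the solution at $z=0$ is $-J^{-1}x_ix_i^{\mathsf T}\delta$. Cauchy's formula now gives (9) for $Y_i$. The same argument with all $f_{i,k}$ set to zero gives it for $Y_i^0$.

*Cancellation.* Let $\mathcal E_i$ be the event, determined by the weights other than $\omega_i$, that $\chi=1$ for all $|\omega_i|\le3$. Changing $\omega_i$ within this disc changes $H$ by at most $2\varepsilon$, so $\mathcal E_i^c\subset\Omega_b$.

On $\mathcal E_i$, the function $\omega_i\mapsto\omega_i\ell(Y_i-Y_i^0)$ is holomorphic in the disc. It vanishes to second order at zero, since neither (2) nor $J$ involves $e_i$ when $\omega_i=0$. By (1), its average over $\omega_i$ is zero. Hence, by (9),
$$\big\|\mathbb E_\omega[\chi\,\omega_i\,a^{\mathsf T}\ell(Y_i-Y_i^0)]\big\|_2\le CP(\Omega_b).$$

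*Conclusion.* We have
$$\dot T=\mathbb E_\omega\big[(1-\chi)v+\dot\chi\,\ell(\delta)+\chi\,(v+\ell(\dot\delta))\big].$$
Both $1-\chi$ and $\dot\chi$ vanish outside $\Omega_b$, and $|\dot\chi|\le C\varepsilon^{-1/4}\max_i|x_i^{\mathsf T}v|\le C$. Combine (7)–(9), use $\sum_i|x_i^{\mathsf T}v|\le\sqrt n$, and sum over an orthonormal basis of vectors $a$. This yields
$$\big(\mathbb E_b\|\dot T(b)\|^2\big)^{1/2}\le Cn\big(q^{d-1}+e^{-cd/\sqrt\varepsilon}\big).$$
The function $\ln(1+e^t)$ has second derivative at most $1/4$, so
$$\mathbb E_b\big[(dP_{\beta_*}/dP_b)^2\big]\le e^{\|b-\beta_*\|^2/4}.$$
Since $T$ is Lipschitz on $\mathcal B$, we may integrate along the segment from $\beta_*$ to $b$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{\beta_*}\|T(b)-T(\beta_*)\|\le CnR\,e^{R^2/8}\big(q^{d-1}+e^{-cd/\sqrt\varepsilon}\big).$$
As $n\le e^d$ and $R^2=169d/\gamma^2$, the lemma follows. ∎

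### 4.4. Proofs of Theorem 1 and Corollary 1

Write $F=F(\beta_*)$ and $\Delta=T(\beta_*)-\beta_*$. Each term of (5) contains a centered leaf factor that is independent of its other factors. Therefore $\mathbb E\Delta=0$.

The degree one part of $\Delta$ is $\sum_i\mathbb E_\omega[\chi\omega_iH^{-1}]x_i\,s_i(x_i^{\mathsf T}\beta_*)$. Lemma 2 gives $\mathbb E_\omega\|\chi H^{-1}-F^{-1}\|\le C\sqrt\varepsilon$. The variables $s_i(x_i^{\mathsf T}\beta_*)-y_i\psi(y_ix_i^{\mathsf T}\beta_*)$ are independent, centered and bounded by $C\sqrt\varepsilon$. Together with $\mathbb E\omega_i=1$ and (7), these facts give
$$\|a^{\mathsf T}(\Delta-F^{-1}u)\|_2\le C\sqrt\varepsilon,\qquad\mathbb E\|\Delta\|^2\le Cp.\tag{10}$$

The number of lattice points in $\mathcal B$ is at most $e^{R^2}\sum_{z\in\mathbb Z^p}e^{-\|z-\beta_*\|^2}\le3^pe^{R^2}$. Apply Lemma 4 with $L$ large, Markov's inequality, a union bound and Lemma 2(b). The event
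$$\mathcal G=\big\{\hat b\in\mathcal B,\ \|T(\hat b)-T(\beta_*)\|\le e^{-d}\big\}$$
then has probability at least $1-2e^{-6d}$.

Since $t^2\sigma'(t)\le1$, we have $\gamma\|\beta_*\|^2\le\beta_*^{\mathsf T}F\beta_*\le n$. So on $\mathcal G$ the estimator is reset to zero only if $\|\Delta\|>e^{2d}/2$. Let $\mathcal F$ be the event that $\mathcal G$ fails or this reset occurs. By (10), $P(\mathcal F)\le Ce^{-3d}$. Using $\|\hat\beta\|\le e^{2d}$ on $\mathcal G^c$, $\hat\beta=0$ on $\mathcal F\cap\mathcal G$, and $\|u\|^2\le n\le e^d$, we get
$$\mathbb E\big[(\|\hat\beta-\beta_*\|^2+\|F^{-1}u\|^2)1_{\mathcal F}\big]\le Ce^{-2d},\qquad\mathbb E[\|\Delta\|1_{\mathcal F}]\le Ce^{-d}.$$
Outside $\mathcal F$, $\|\hat\beta-\beta_*-\Delta\|\le e^{-d}$. The bias bound now follows from $\mathbb E\Delta=0$. The second bound follows from (10) and $e^{-d}\le\varepsilon$. Since $a^{\mathsf T}F^{-1}u$ has variance $v_a^2$, Theorem 1 is proved.

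For Corollary 1, note that $a^{\mathsf T}F^{-1}u/v_a$ is a unit variance sum of independent centered terms bounded by $C\sqrt\varepsilon$. By the Berry–Esseen theorem, its distribution function is within $C\sqrt\varepsilon$ of $\Phi$. By (4),
$$\|F(\hat\beta)-F\|\le\varepsilon+\|\hat\beta-\beta_*\|\sqrt{\varepsilon/d},$$
and the right side has $L^2$ norm at most $C\sqrt\varepsilon$. By Chebyshev's inequality, this error and the remainder in Theorem 1 are both at most $\varepsilon^{1/3}$, outside an event of probability $C\varepsilon^{1/3}$. The corollary follows. ∎

### 4.5. Proof of Theorem 2

*Part (i).* Take $\Sigma=I_p$ and put $r=p/n$. Constants now depend on $(\eta,K)$, and $\alpha>0$ may decrease from line to line.

We use the following theorem of Tikhomirov [15]. For $n\ge2p$ i.i.d. centered isotropic vectors $z_i\in\mathbb R^p$ whose unit marginals have $k$-th absolute moment at most $K$, with $k>2$, with probability at least $1-1/p$,
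$$\Big\|\frac1n\sum_iz_iz_i^{\mathsf T}-I_p\Big\|\le C_{k,K}\Big(\frac{\max_i\|z_i\|^2}n+r^{1-2/k}\ln^4\frac1r+r^{1-2/\min(k,4)}\Big).$$

Let $I_0=\{i:\|z_i\|^2\le\sqrt{np}\}$ and $\bar z_i=z_i1_{\{i\in I_0\}}$. Markov's inequality gives $P(i\notin I_0)\le\sqrt r$. Hence $|I_0^c|\le2n\sqrt r$ with probability at least $1-e^{-2p}$. Hölder's inequality gives $\|\mathbb E\bar z_i\bar z_i^{\mathsf T}-I_p\|\le Cr^\alpha$. Apply the cited theorem after multiplying the $\bar z_i$ by random signs and whitening them. With probability at least $1-1/p$,
$$\Big\|\frac1n\sum_i\bar z_i\bar z_i^{\mathsf T}-I_p\Big\|\le Cr^\alpha.\tag{11}$$

Fix $L\ge1$ and let $\varphi(t)=\min(t^2,L^2)$. Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-e^{-2p}$, every unit $v$ satisfies
$$\frac1n\sum_i\varphi(v^{\mathsf T}\bar z_i)\ge\mathbb E\varphi(v^{\mathsf T}\bar z_1)-5L^2\sqrt r\ge1-Cr^\alpha-KL^{-\eta}-5L^2\sqrt r.$$
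Combining this with (11), every set $S$ satisfies
$$\frac1n\Big\|\sum_{i\in S}\bar z_i\bar z_i^{\mathsf T}\Big\|\le\frac{L^2|S|}n+KL^{-\eta}+5L^2\sqrt r+Cr^\alpha.\tag{12}$$
With $L=r^{-1/8}$, the right side is at most $Cr^\alpha$ for $|S|\le2n\sqrt r$, which includes $|S|\le p$. With $L=\theta^{-1/4}$ for a small constant $\theta$, it is at most $1/4$ for $|S|\le\theta n$, provided $c_0$ is small. All these events hold together with probability at least $1-1/p-3e^{-2p}\ge1-2/p$.

On them, the subsample $I_0$ spans $\mathbb R^p$ and has $\varepsilon_p\le Cr^\alpha$ and $\varepsilon_{\lfloor\theta n\rfloor}\le1/2$. Let $I$ be a largest subsample with these three properties. This choice uses neither $\Sigma$ nor the labels. As $|I^c|\le2n\sqrt r$, (11) and (12) give $\Gamma_I\succeq(n/2)I_p$.

If $\|\beta_*\|^2\le K$, at most $2n\sqrt r+2Kn/B^2$ indices have $|\beta_*^{\mathsf T}z_i|>B$. For a large constant $B$ and small $c_0$, this number is at most $\theta n$. Thus $F_I(\beta_*)\succeq\frac12\sigma'(B)\Gamma_I$. After decreasing $c_0$ once more, Assumption 1 holds on $I$ with $d=p$, and Theorem 1 proves (i).

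*Part (ii).* Let $D\sim2\ln n/\ln\ln n$ be an even integer, and put $h=n^{-1/4}e^{-D}$ and $m=p-1$. Draw a uniform sign $v$ and a uniform stratum $j\in\{1,\dots,m\}$. The feature vector has first coordinate $v$, coordinate $1+hv$ in position $j+1$, and zeros elsewhere. For $\beta=(t,b_1,\dots,b_m)$,
$$\beta^{\mathsf T}x=b_j+v(t+hb_j).$$
For large $n$, $\beta^{\mathsf T}\Sigma\beta$ is within a factor $2$ of $t^2+\|b\|^2/m$. The stated properties of the design follow.

We adapt Stieltjes' example of moment indeterminacy [16]. Let $g$ be the probability density proportional to $\cosh(b/2)^De^{-Db^2/2}$. For a polynomial $Q$ of degree at most $D$, the function $Q(\sigma(b))g(b)$ is a linear combination of the densities $\mathcal N(k/D,1/D)$ with integer $|k|\le D/2$. Under each of these,
$$\mathbb E\sin(2\pi Db)=0,\qquad\mathbb E[b\sin(2\pi Db)]=\nu\equiv2\pi e^{-2\pi^2D}.$$
Define two priors by $t_\pm=\mp h\nu$, with the $b_j$ independent of density $g_\pm(b)=g(b)(1\pm\sin(2\pi Db))$. For every such $Q$, neither of the integrals
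$$\int Q(\sigma(b))g_\pm(b)\,db,\qquad\int(t_\pm+hb)\,Q(\sigma(b))g_\pm(b)\,db\tag{13}$$
depends on the sign.

The density $g$ is a mixture of the Gaussians above. Under $g_\pm$ we therefore have $\mathbb Eb^2\le1/4+1/D$, and the fourth moment is bounded. So both priors give probability $1-o(1)$ to $\{\beta^{\mathsf T}\Sigma\beta\le1\}$.

With probability at least $1-m(n/m)^D/D!=1-o(1)$, every stratum has fewer than $D$ observations. Condition on such a design. The likelihood of one stratum is
$$\Lambda(b,s)=\prod_l\sigma\big(y_l(b+v_ls)\big),\qquad s=t+hb.$$
Both $\Lambda(b,0)$ and $\partial_s\Lambda(b,0)$ are polynomials of degree at most $D$ in $\sigma(b)$, and $|\partial_s^2\Lambda|\le D^2$. By (13), the two marginal probabilities of any label pattern differ by at most $CD^2h^2$. Restricting to $|b|\le1$ shows that each is at least $9^{-D}/2$. The $\chi^2$ divergence for one stratum is therefore at most $C\,20^Dh^4$.

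The strata are independent, and $n\,20^Dh^4=(20/e^4)^D\to0$. The two laws of the data thus have vanishing total variation distance. The two values of $t$ differ by $2h\nu$, so (ii) holds with $r_n=h\nu=n^{-1/4-o(1)}$. ∎

## 5. REFERENCES

[1] P. Sur and E. J. Candès, "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proceedings of the National Academy of Sciences*, vol. 116, no. 29, 2019.

[2] X. Mai, Z. Liao, and R. Couillet, "A large scale analysis of logistic regression: Asymptotic performance and new insights," in *IEEE ICASSP*, 2019.

[3] Q. Zhao, P. Sur, and E. J. Candès, "The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance," *Bernoulli*, vol. 28, no. 3, 2022.

[4] X. Chen, L. Liu, and R. Mukherjee, "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv:2408.06103, 2024.

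[5] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

[6] D. Firth, "Bias reduction of maximum likelihood estimates," *Biometrika*, vol. 80, no. 1, 1993.

[7] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright, "When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators," arXiv:2411.02909, 2024.

[8] L. A. Stefanski and R. J. Carroll, "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, vol. 74, no. 4, 1987.

[9] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics – Theory and Methods*, vol. 18, no. 12, 1989.

[10] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 2008.

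[11] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *The Annals of Applied Probability*, vol. 25, no. 2, 2015.

[12] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, vol. 42, no. 4, 1995.

[13] K. Bhatia, P. Jain, and P. Kar, "Robust regression via hard thresholding," in *Advances in Neural Information Processing Systems*, 2015.

[14] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, no. 1, 1948.

[15] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *International Mathematics Research Notices*, vol. 2018, no. 20, 2018.

[16] T. J. Stieltjes, "Recherches sur les fractions continues," *Annales de la Faculté des Sciences de Toulouse*, vol. 8, 1894.
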